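# Every Finite Menu Has a Lottery Satisfying Sane Pure Bets and Weak Indifference, and Finding One Is a Fixed Point Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Audere [1] proved that the sane pure bets condition and the weak indifference condition together force circular preferences. But an agent does not have to rank its options in order to choose one. If it can commit to a lottery over its actions, can it always choose something that neither condition tells it to give up? And how much harder is this than maximizing expected utility?

We show that such a choice exists in every finite decision problem. For each fixed number of shutdown events, we determine the worst-case cost of finding it, up to one logarithmic factor.

Suppose that exactly one of the events $E_1,\dots,E_k$ will occur, where $k\ge2$. They might be "shut down today", "shut down tomorrow" and "never shut down". The case in [1] is $k=2$. The agent has a utility function $U$ with values in $[-1,1]$ and a finite menu of actions. For a lottery $x$ over the menu, write

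$$p_i(x)=P(E_i\mid x),\qquad m_i(x)=E(U1_{E_i}\mid x),\qquad V(x)=\sum_i m_i(x).$$

These are all affine in $x$. When $p_i(x)>0$, write $u_i(x)=m_i(x)/p_i(x)$ for the expected utility conditional on $E_i$.

As conditions on a choice $x$, with tolerance $\varepsilon\ge0$, the two conditions are as follows.

**Sane pure bets.** No lottery $y$ has $p(y)=p(x)$ and $V(y)>V(x)+\varepsilon$.

**Weak indifference.** No lottery $y$ gives positive probability to the same events as $x$ and has $u_i(y)>u_i(x)+\varepsilon$ for each of those events.

Call $x$ *$\varepsilon$-acceptable* if it meets both, and *acceptable* if it does so with $\varepsilon=0$.

**Theorem 1.** Every finite menu has an acceptable lottery that uses at most $k$ actions. For each $k$, there is a menu on which every acceptable lottery uses at least $k$.

To measure the cost, give the agent access to its menu only through a *planner*. The agent names any utility function of the form $\sum_i(\lambda_iU+b_i)1_{E_i}$. The planner returns an action maximizing its expectation $\lambda\cdot m+b\cdot p$, together with that action's $p$ and $m$. Ties are broken in an arbitrary fixed way. The agent must output a lottery over returned actions, and only planner calls are counted.

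**Theorem 2.** Fix $k$ and let $\varepsilon\to0$. The worst-case number of planner calls needed to find an $\varepsilon$-acceptable lottery is:

- $\Theta(\log(1/\varepsilon))$, if $k=2$;
- between $\Omega(\varepsilon^{-(k-2)/2})$ and $O(\varepsilon^{-(k-2)/2}\log(1/\varepsilon))$, if $k\ge3$.

The upper bounds are deterministic. The lower bounds hold for randomized agents that succeed with probability $2/3$, even if every action gives every event probability at least $1/(2k)$.

In other words, the problem is easy for a single shutdown event and its complement. A third event makes the cost exponential in the number of digits of accuracy. When $k$ may grow, seeing the whole menu does not remove the difficulty.

**Theorem 3.** If $k$ is part of the input and the menu is given as a table, finding an $\varepsilon$-acceptable lottery is PPAD-hard, even for inverse-polynomial $\varepsilon$.

The proofs rest on lotteries that are optimal after a compensating payment which they themselves determine. We also show that, on menus with positive probabilities and conditional utilities inside $(-1,1)$, these are exactly the lotteries that stay acceptable when a losing bet is offered.

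None of this solves the shutdown problem. The agent must be bound by its lottery, and an acceptable lottery can still consist of actions that pay to influence shutdown.

## The proof of existence

We begin with the decision problem of [1], in which a courier carries a bet to Northland or Southland and thereby changes who wins the war. We add one row.

| choice | $u_n$ | $u_s$ | $P(n)$ | $V$ |
|---|---|---|---|---|
| NN | 1.0 | 0.0 | 0.1 | 0.1 |
| NS | −0.1 | 0.9 | 0.1 | 0.8 |
| SS | 0.0 | 1.0 | 0.9 | 0.1 |
| SN | 0.9 | −0.1 | 0.9 | 0.8 |
| fair coin between NS and SN | 0.8 | 0.8 | 0.5 | 0.8 |

Each of the four actions is ruled out by one of the conditions. The coin is not. No lottery has $V>0.8$, so none is a better pure bet, and none beats $0.8$ conditional on both outcomes.

More generally, imagine charging the agent $c_i$ whenever $E_i$ occurs. The best it can then do is

$$h(c)=\max_A\,\bigl(V(A)-c\cdot p(A)\bigr),$$

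where $A$ ranges over the menu. This function is convex, and $h(c+t\mathbf 1)=h(c)-t$.

Call $x$ *$\varepsilon$-balanced* if there is a $c\in\mathbb R^k$ such that

$$m_i(x)=c_i\,p_i(x)\ \text{ for all } i,\qquad h(c)\le\varepsilon.$$

We say *balanced* when $\varepsilon=0$. Intuitively, the charges leave the agent expecting zero conditional on every event, and no other choice would earn it more than $\varepsilon$.

**Lemma 1.** An $\varepsilon$-balanced lottery is $\varepsilon$-acceptable.

*Proof.* Every lottery $y$ has $V(y)-c\cdot p(y)\le\varepsilon$. If $p(y)=p(x)$, the left side equals $V(y)-V(x)$. If $y$ and $x$ make the same events possible, it equals $\sum_i p_i(y)(u_i(y)-u_i(x))$, summed over those events. ∎

*Proof of Theorem 1.* Send each pair $(x,c)$, with $c\in[-1,1]^k$, to the set of pairs $(x',c')$ such that:

- $x'$ maximizes $V-c\cdot p$;
- $c'\in[-1,1]^k$ and $m_i(x)=c_i'p_i(x)$ for all $i$.

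This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(x,c)$. There $h(c)=V(x)-c\cdot p(x)=0$, so $x$ is balanced.

Each action $A$ used by $x$ has $V(A)-c\cdot p(A)=0$. So the vectors $(m_i(A)-c_ip_i(A))_i$ lie in the $(k-1)$-dimensional space of vectors with sum zero. Their $x$-average is $0$. By Carathéodory's theorem, a lottery over at most $k$ of these actions also has average $0$, and it is balanced too.

To see that $k$ actions can be needed, consider actions $A_i$ and $B_i$ for $1\le i\le k$. Both give $E_i$ probability $0.9$ and split the remainder equally. Action $A_i$ pays $1/2$ on $E_i$ and $0$ otherwise. Action $B_i$ pays $1/4$ on $E_i$ and $1$ otherwise.

Since $V(A_i)=0.45>0.325=V(B_i)$, an acceptable lottery uses no $B_i$. If it also omits some $A_j$, it has $u_j=0$ and every other $u_i\le1/2$. Then $B_j$ beats it conditional on every event. So it must use all of $A_1,\dots,A_k$. ∎

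## The proof of the upper bounds

From now on $d=k-1$, $|\cdot|$ is the Euclidean norm, and $0<\varepsilon<1$. By Lemma 1, it suffices to find an $\varepsilon$-balanced lottery.

**Two events.** Let $A_s$ be the planner's maximizer of $V-sp_1$. Define

$$\Delta(x,s)=p_2m_1-p_1m_2-sp_1p_2,$$

with $p$ and $m$ evaluated at $x$. Since $|m_i|\le p_i$, we have $\Delta(\cdot,-2)\ge0\ge\Delta(\cdot,2)$. Bisection therefore finds $s<s'\le s+\varepsilon$ with $\Delta(A_s,s)\ge0\ge\Delta(A_{s'},s')$ in $O(\log(1/\varepsilon))$ calls.

On the segment from $(A_s,s)$ to $(A_{s'},s')$ there is a point $(x,\bar s)$ with $\Delta(x,\bar s)=0$. Put $t=V(x)-\bar sp_1(x)$ and $c=(\bar s+t,t)$. Direct substitution gives

$$m_1(x)-c_1p_1(x)=\Delta(x,\bar s)=0,\qquad m_2(x)-c_2p_2(x)=-\Delta(x,\bar s)=0.$$

Both $A_s$ and $A_{s'}$ are within $\varepsilon$ of maximizing $V-\bar sp_1$, so $h(c)\le\varepsilon$.

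**Three or more events.** We search over $z=c-p$ instead of $c$. This allows a grid of width about $\sqrt\varepsilon$, although the planner's answers can jump as $c$ varies.

**Lemma 2.** Given $z\in[-3,3]^k$, in $O_k(\log(2/\varepsilon))$ calls the agent can find a lottery $x$ such that $c=z+p(x)$ satisfies

$$h(c)\le V(x)-c\cdot p(x)+\varepsilon/2 .$$

*Proof.* Define

$$G(x)=V(x)-\tfrac12|z+p(x)|^2,\qquad D(c)=h(c)-c\cdot z+\tfrac12|c|^2 .$$

We have $-\tfrac12|w|^2=\min_c(\tfrac12|c|^2-c\cdot w)$, with the minimum at $c=w$. So the minimax theorem gives $\max G=\min D$, where the minimum is over the box $z+[0,1]^k$. On this box $|D|$ is bounded in terms of $k$ alone. One planner call gives both $D(c)$ and a subgradient at $c$.

For a convex function with values in $[-B,B]$ on a convex body in $\mathbb R^k$, the center of gravity method finds a point within $2B(1-1/e)^{t/k}$ of the minimum among its first $t$ queries [2, Theorem 2.1]. Use it to find a queried point $\hat c$ with $D(\hat c)\le\min D+\delta$, where $\delta=\varepsilon^2/16$.

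Now restrict the menu to the actions that were returned, and call the resulting dual function $D'$. All the answers received are valid for $D'$, so the same run shows

$$\min D'\ge D'(\hat c)-\delta=D(\hat c)-\delta\ge\max G-\delta.$$

Let $x$ maximize $G$ over the restricted menu. By duality for that menu, $G(x)\ge\max G-\delta$.

For any action $A$, let $\gamma=V(A)-V(x)-c\cdot(p(A)-p(x))$, with $c=z+p(x)$. Since $|p(A)-p(x)|^2\le2$, every $r\in[0,1]$ satisfies

$$\delta\ge G((1-r)x+rA)-G(x)\ge r\gamma-r^2 .$$

Taking $r=\sqrt\delta$ gives $\gamma\le2\sqrt\delta=\varepsilon/2$. ∎

Let $Z=[-3,3]^d\times\{0\}$. Divide each side into $n$ equal parts, where $n$ is the least power of two with $d(6/n)^2\le2\varepsilon$. Triangulate this grid without adding vertices.

At each vertex $z$, let $x(z)$ be the lottery from Lemma 2. The agent will compute it only when needed. Extend $x(z)$ affinely over each simplex. For $z\in Z$, with $p,m,V$ evaluated at $x(z)$, put

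$$c=z+p,\qquad c^*=c+(V-c\cdot p)\mathbf 1,\qquad F_i(z)=m_i-c_i^*p_i .$$

Then $F$ is a continuous map from $Z$ to the $d$-dimensional space of vectors with sum zero.

*Every zero of $F$ gives an $\varepsilon$-balanced lottery.* We must show $h(c^*)\le\varepsilon$. Write $z=\sum_\ell\alpha_\ell z^\ell$ as a convex combination of the vertices of its simplex. Let $c^\ell,p^\ell$ be the values at those vertices. Convexity and Lemma 2 give

$$h(c)\le\varepsilon/2+V-\sum_\ell\alpha_\ell\,c^\ell\cdot p^\ell .$$

Moreover,

$$\begin{aligned}
\sum_\ell\alpha_\ell\,c^\ell\cdot p^\ell-c\cdot p
&=\sum_\ell\alpha_\ell\bigl[(z^\ell-z)\cdot(p^\ell-p)+|p^\ell-p|^2\bigr]\\
&\ge-\tfrac14\sum_\ell\alpha_\ell|z^\ell-z|^2\ \ge\ -\varepsilon/2 .
\end{aligned}$$

So $h(c^*)=h(c)-(V-c\cdot p)\le\varepsilon$.

*Either $F$ vanishes on the boundary of $Z$, or it has nonzero degree.* Let $\pi(z)$ be $z$ with the mean of its coordinates subtracted. Suppose that $F(z)$ is a positive multiple of $\pi(z)$ at a boundary point. Let $z_i$ and $z_j$ be the largest and smallest coordinates, so $z_i-z_j\ge3$.

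Then $F_i>0$ forces $c_i^*<1$, and $F_j<0$ forces $c_j^*>-1$. But $c_i^*-c_j^*=z_i-z_j+p_i-p_j\ge2$, a contradiction. So if $F$ has no boundary zero, the straight-line homotopy from $F$ to the linear isomorphism $-\pi$ has none either. The degree is then $\pm1$.

*Finding the zero.* The agent first computes $x(z)$ at the boundary vertices, which determines $F$ on the boundary. It then repeatedly halves its current box across a longest side and computes $x(z)$ at the vertices on the cut.

It stops if $F$ vanishes on the boundary or on a cut. Otherwise, additivity of degree gives a half with nonzero degree, which the agent identifies from the known boundary values. Eventually the box is a single cell. All its vertices are known, and it contains a zero.

While the longest side has $n/2^j$ steps, there are at most $d$ cuts, each with at most $(n/2^j+1)^{d-1}$ vertices. Since $d\ge2$, the total number of vertices is $O_k(n^{d-1})=O_k(\varepsilon^{-(k-2)/2})$. Lemma 2 now gives the upper bound. ∎

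## The proof of the lower bounds

The agent is only required to be acceptable, which is weaker than being balanced. We close this gap by offering side bets at slightly unfavorable odds. The first condition stops the agent from taking them. The second condition then uses them as comparisons.

We specify each action by its vectors $p$ and $m$. Any pair with $|m_i|\le p_i$ can be realized with $U\in\{-1,1\}$. In that case the planner accepts every utility function on the $2k$ possible outcomes.

For $w\in\mathbb R^d$, let $L(w)=(w_1,\dots,w_d,-\sum_iw_i)$. When all probabilities are positive, define

$$\Phi(y,x)=V(y)-p(y)\cdot u(x)=V(y)-V(x)-(p(y)-p(x))\cdot u(x).$$

**Lemma 3.** Suppose that all probabilities are positive, $\Phi(y,x)\ge2\varepsilon$, and $u_i(y)=u_i(x)+2\varepsilon$ for all $i\le d$. Then $x$ is not $\varepsilon$-acceptable.

*Proof.* We have $\Phi(y,x)=\sum_ip_i(y)(u_i(y)-u_i(x))$. Hence $u_k(y)\ge u_k(x)+2\varepsilon$ as well. ∎

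Let $\Gamma=\{1,\dots,N\}^d$. Call $g,g'\in\Gamma$ *far* if $\|g-g'\|_\infty\ge2$. A *Brouwer function* is a map $f:\Gamma\to\{0,\pm e_1,\dots,\pm e_d\}$ such that:

- $g+f(g)\in\Gamma$ for every $g$;
- $f(g)=-f(g')\ne0$ only if $g$ and $g'$ are far.

Every Brouwer function has a zero. Chen and Teng [3, Theorem 2.2] proved that, for fixed $d\ge2$, a randomized algorithm needs $\Omega(N^{d-1})$ expected evaluations to find one in the worst case. For $d=1$, the functions $f(g)=\operatorname{sign}(g^*-g)$ require $\Omega(\log N)$ evaluations, since each evaluation has only three possible answers.

**The menu.** Given $f$, set

$$a=\frac1{2k^2},\quad \beta=\frac1{4k^2},\quad \sigma=\frac\beta4,\quad \theta=\frac1{4000k^5},\quad \eta=\frac{\theta^2}{N^2},\quad \varepsilon=\frac{\theta^3}{N^2},$$

and

$$p(g)=\tfrac1k\mathbf 1+\tfrac aNL(g),\qquad v(g)=-\theta|g|^2/N^2 .$$

For each $g\in\Gamma$, the following actions have *label* $g$ and probability vector $p(g)$:

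- a plain action $A_g$, with $m=v(g)e_k-\sigma L(f(g))$;
- a side bet $B_{g,s}$ for each $s\in\{-1,1\}^d$, with $m=(v(g)-\eta)e_k+\beta L(s)$.

In every case $|m_i|\le1/(2k)\le p_i$. The expected utilities are $v(g)$ and $v(g)-\eta$ respectively.

For $g,g'\in\Gamma$, let $g^-$ and $g^+$ be their midpoint rounded down and up in each coordinate. Then $g^-+g^+=g+g'$, and the parallelogram law gives

$$v(g^-)+v(g^+)-v(g)-v(g')\ \ge\ \begin{cases}2\theta/N^2&\text{if } g,g'\text{ are far},\\ 0&\text{otherwise.}\end{cases}\tag{1}$$

**A planner call can be answered with at most $2^d$ evaluations of $f$.** Given $(\lambda,b)$, put $T(g)=\lambda_kv(g)+b\cdot p(g)$ and $w_i=\lambda_i-\lambda_k$ for $i\le d$. The value of $A_g$ is $T(g)-\sigma w\cdot f(g)$. The value of the best side bet with label $g$ is $T(g)-\lambda_k\eta+\beta\|w\|_1$, which does not depend on $f$.

If $\lambda_k\eta\le(\beta-\sigma)\|w\|_1$, some side bet is optimal, and no evaluations are needed.

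Otherwise $\lambda_k>0$ and $\sigma\|w\|_1<\lambda_k\eta$. The best plain action then has a label with $T(g)>\max T-2\lambda_k\eta$. If two such labels were far, (1) would give

$$T(g^-)+T(g^+)>2\max T-4\lambda_k\eta+2\lambda_k\theta/N^2\ge2\max T,$$

which is impossible. So there are at most $2^d$ such labels. Evaluate $f$ at them and compare with the best side bet.

**Every $\varepsilon$-acceptable lottery uses an action whose label is a zero of $f$.** Let $x$ be $\varepsilon$-acceptable, and let $g,g'$ be independent labels drawn from $x$. Two applications of the sane pure bets condition restrict $x$.

First, replace every side bet by the plain action with the same label. This preserves $p$ and raises $V$ by $\eta\omega$, where $\omega$ is the weight on side bets. So $\omega\le\varepsilon/\eta=\theta$.

Second, draw $g,g'$ and play $A_{g^-}$ or $A_{g^+}$ with equal probability. This also preserves $p$. By (1), it raises $V$ by at least $(\theta/N^2)P(g,g'\text{ far})$. So $P(g,g'\text{ far})\le\theta^2$.

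Suppose for contradiction that $f(g)$ is never zero, and let $\bar f=Ef(g)$. As $f(g)$ takes at most $2d$ values,

$$|\bar f|^2=P(f(g)=f(g'))-P(f(g)=-f(g'))\ge\frac1{2d}-\theta^2\ge\frac1{4d}.$$

Also, since $|v|\le d\theta$ and $\omega\le\theta$,

$$m(x)=-\sigma L(\bar f)+r,\qquad\|r\|_\infty\le k\theta .$$

Construct a lottery $y$ as follows. Draw $g$ from $x$ and play $B_{g+f(g),s}$, where $s$ is an independent random sign vector whose mean $\bar s$ we choose below. Whatever $\bar s$ is,

$$p(y)-p(x)=\tfrac aNL(\bar f),\qquad V(y)-V(x)\ge-\tfrac{2\theta}N-\eta\ge-\tfrac{3\theta}N .$$

Using $1\le1/p_i(x)\le2k$ and $\|L(\bar f)\|_1\le2$, we get

$$-L(\bar f)\cdot u(x)=\sum_i\frac{\sigma L(\bar f)_i^2-L(\bar f)_i\,r_i}{p_i(x)}\ge\frac{\sigma}{4d}-4k^2\theta .$$

Since $a\sigma/(4d)\ge7\theta$ and $4k^2a=2$,

$$\Phi(y,x)\ge\frac1N\Bigl(\frac{a\sigma}{4d}-5\theta\Bigr)\ge\frac{2\theta}N\ge2\varepsilon .$$

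Now choose $\bar s_i=p_i(y)(u_i(x)+2\varepsilon)/\beta$ for $i\le d$. This is a possible mean, because $p_i(y)\le2p_i(x)$ and therefore

$$\beta|\bar s_i|\le2(\sigma+k\theta)+2\varepsilon\le\beta.$$

It gives $u_i(y)=u_i(x)+2\varepsilon$ for $i\le d$. By Lemma 3, $x$ is not $\varepsilon$-acceptable, a contradiction.

**Counting calls.** Suppose an agent finds an $\varepsilon$-acceptable lottery with $q$ calls. Simulate its planner, and then evaluate $f$ at the at most $q$ labels in its output. This finds a zero with at most $(2^d+1)q$ evaluations. If the agent succeeds only with probability $2/3$, repeat until a zero is found, which multiplies the expected cost by at most $3/2$.

Thus $q=\Omega(N^{d-1})$ for $d\ge2$, and $q=\Omega(\log N)$ for $d=1$. For a general tolerance $\varepsilon$, take $N=\lfloor\sqrt{\theta^3/\varepsilon}\rfloor$. This completes the proof of Theorem 2. ∎

*Proof of Theorem 3.* Given $R\in[0,1]^{d\times d}$ and an inverse-polynomial $\delta\le1$, it is PPAD-hard to find a distribution $\mu$ with $(R\mu)_j\le\mu\cdot R\mu+\delta$ for all $j$. This is the hardness of approximate Nash equilibrium [4], after the standard symmetrization of a two-player game.

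Put $k=d+1$ and reset the constants to

$$\beta=\frac1{4k},\quad\sigma=\frac1{16k^2},\quad a=\frac\delta{8k^2},\quad\eta=\frac{a\sigma\delta}8,\quad\varepsilon=\frac{\eta\sigma\delta}8 .$$

For each label $j\le d$, use the probability vector $\frac1k\mathbf 1+aL(e_j)$. Offer a plain action with $m=-\sigma L(Re_j)$. Also offer side bets with $m=-\eta e_k+\beta L(s)$, for $s\in\{\pm e_1,\dots,\pm e_d\}$. Again $|m_i|\le1/(2k)\le p_i$. The menu size and $1/\varepsilon$ are polynomial.

Let $x$ be $\varepsilon$-acceptable, with label distribution $\mu$. As before, its weight on side bets is $\omega\le\varepsilon/\eta=\sigma\delta/8$. For $i\le d$, we have $p_i(x)=1/k+a\mu_i$ and $|m_i(x)+\sigma(R\mu)_i|\le\omega$. Hence

$$|u_i(x)+\sigma k(R\mu)_i|\le\sigma k^2a+k\omega\le\sigma k\delta/4 .$$

Suppose $(R\mu)_j>\mu\cdot R\mu+\delta$ for some $j$. Then $\sum_{i\le d}\mu_iu_i(x)-u_j(x)\ge\sigma k\delta/2\ge\sigma\delta$. Since $V(x)\le0$, every lottery $y$ over the side bets with label $j$ has

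$$\Phi(y,x)\ge-\eta+a\sigma\delta=7\eta\ge2\varepsilon .$$

Choose $\bar s$ by the same formula as before. It lies in the convex hull of the $\pm e_i$, because $\beta\|\bar s\|_1\le2d(\sigma+\omega)+2\varepsilon\le4k\sigma=\beta$. Lemma 3 gives a contradiction, so $\mu$ is the required approximate equilibrium. ∎

## Further justification for the relevance of balanced lotteries

Balance might look like one convenient construction among many. A mild stability requirement singles it out.

Call an action *interior* if every $p_i>0$ and every $|u_i|<1$. Call an interior action $B$ a *losing bet* for a menu if some lottery $y$ over the menu has $p(y)=p(B)$ and $V(y)>V(B)$. An acceptable lottery never uses such a bet, so we would like the offer of one to make no difference.

**Theorem 4.** On a finite menu of interior actions, a lottery is balanced if and only if it remains acceptable whenever one losing bet is added.

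*Proof.* If $x$ is balanced with charges $c$, a losing bet has $V(B)-c\cdot p(B)<V(y)-c\cdot p(y)\le0$. So $x$ remains balanced, and hence acceptable.

If $x$ is not balanced, then $h(u(x))>0$, so some action $A$ has $\Phi(A,x)>0$. Define $B$ by $p(B)=p(A)$ and $u(B)=u(x)+\delta\mathbf 1$. Here $0<\delta<\Phi(A,x)$ is small enough that $B$ is interior. Then $V(B)=V(A)-\Phi(A,x)+\delta<V(A)$, so $B$ is a losing bet. But $B$ beats $x$ conditional on every event. ∎

Consider rules that assign to each such menu a nonempty set of acceptable lotteries, and whose choices are unchanged when a losing bet is added. By Theorem 4, every such rule chooses only balanced lotteries. The rule that chooses all the balanced lotteries is itself such a rule, so it is the largest one.

## Application to the 2015 Corrigibility paper

Soares et al. [5], building on Armstrong's utility indifference [6], add a compensating term so that expected utility is the same whether or not the button is pressed. As [1] shows, imposing this equality at every action conflicts with sane pure bets.

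A balanced agent imposes the equality only at the lottery it chooses. It holds the compensation fixed while considering alternatives. In the sealed-container example of [1], a bet on shutdown changes $V$ but not $p$. The balanced agent therefore evaluates it at the true odds.

The idea of compensation is Armstrong's, and compensation that refers to the agent's own policy appears in Armstrong and O'Rourke [7]. What we add is its exact relation to the two conditions, and the cost of meeting them.

Thornley's timestep dominance [8] is a many-event form of weak indifference, in which a rival need only be as good on every event and better on one. The proof of Lemma 1 shows that a balanced lottery has no such rival among lotteries with the same possible events. Thornley et al. [9] also use stochastic choice, in their case to make an agent neutral between trajectory lengths.

Escaping preference cycles through convexity is an old idea, found in Sonnenschein's demand theory [10] and in maximal lotteries [11]. Theorem 1 belongs to that tradition.

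The closest complexity results we know are the following.

- Anagnostides et al. [12] prove PPAD-hardness and exponential query lower bounds for performatively stable points. Their oracle returns the retraining map, and their target is a fixed point by definition. Our planner accepts arbitrary utility functions on the outcomes of the hard instances, and our agent only has to pass two dominance tests.
- Tröbst and Vazirani [13] prove PPAD-hardness for a different pair of individually easy requirements, envy-freeness and Pareto optimality.

Our upper bound combines known tools: Minty's change of variables [14], recovery of a primal solution from oracle answers [15], and divide-and-conquer search for fixed points [16].

## Conclusion

As requirements on preferences, sane pure bets and weak indifference force a cycle. As requirements on a binding choice of lottery from a finite menu, they are compatible. With two events, one biased coin suffices, and bisection finds an $\varepsilon$-acceptable one. With any fixed $k\ge3$, the worst-case cost is $\varepsilon^{-(k-2)/2}$ utility maximizations, up to a logarithmic factor that we have not removed.

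Compatibility does not imply corrigibility. In the Northland problem, every acceptable lottery uses only NS and SN, so it pays the courier's hazard fee with certainty. Once the coin has landed, weak indifference rejects the action it selected. A proposal that permits randomization should therefore say whether its indifference condition applies before or after the coin is flipped. Applied afterwards, it meets the impossibility of [1]. Applied beforehand, it can be satisfied, but it allows paid influence over shutdown.

## References

1. Audere. An Impossibility Proof Relevant to the Shutdown Problem and Corrigibility. LessWrong, 2023.
2. S. Bubeck. *Convex Optimization: Algorithms and Complexity*. 2015.
3. X. Chen and S.-H. Teng. Paths Beyond Local Search: A Nearly Tight Bound for Randomized Fixed-Point Computation. arXiv:cs/0702088.
4. X. Chen, X. Deng and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *J. ACM*, 2009.
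5. N. Soares, B. Fallenstein, E. Yudkowsky and S. Armstrong. Corrigibility. AAAI Workshops, 2015.
6. S. Armstrong. Utility Indifference. Future of Humanity Institute technical report, 2010.
7. S. Armstrong and X. O'Rourke. 'Indifference' methods for managing agent rewards. arXiv:1712.06365.
8. E. Thornley. The Shutdown Problem: Incomplete Preferences as a Solution. 2024.
9. E. Thornley, A. Roman, C. Ziakas, L. Ho and L. Thomson. Towards shutdownable agents via stochastic choice. *TMLR*, 2025.
10. H. Sonnenschein. Demand theory without transitive preferences, with applications to the theory of competitive equilibrium. In *Preferences, Utility, and Demand*, 1971.
11. P. Fishburn. Probabilistic social choice based on simple voting comparisons. *Review of Economic Studies*, 1984.
12. I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm and J. Yan. On the Computational Complexity of Performative Prediction. arXiv:2601.20180.
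13. T. Tröbst and V. Vazirani. Cardinal-Utility Matching Markets: The Quest for Envy-Freeness, Pareto-Optimality, and Efficient Computability. EC, 2024.
14. G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 1962.
15. M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. 1988.
16. X. Chen and X. Deng. Matching algorithmic bounds for finding a Brouwer fixed point. *J. ACM*, 2008.
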